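# Exponential Paths and NP-Hard Parameter Choice for 1-Dimensional $L^1TV$ Deblurring, for Moving Averages of Width $L\ge 20$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how the minimizers of the discrete one-dimensional $L^1TV$ functional depend on $\lambda$ when the fidelity term contains a blur. Without blur, Moon and Asaki compute minimizers for all $\lambda$ at once, and they ask whether this can be extended. We show that no polynomial-time extension exists for any fixed moving average of width $L\ge20$. There are signals of length $n$, with a number of gray levels depending only on $L$, that have $2^{\Omega(n)}$ minimizers differing pairwise by at least one gray level on average. This persists under every perturbation of the data by at most one gray level per sample. For the same blurs, choosing the $\lambda$ whose minimizers come closest to a given signal is NP-hard, even within a polynomial factor. We also classify the kernels with positive rational entries: for data of unrestricted range, the worst-case path is exponentially long unless the kernel is $(1)$ or $(\frac12,\frac12)$.

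## 1. Introduction

In this paper we ask how hard it is to solve, for all $\lambda>0$, the 1D discrete $L^1TV$ deblurring problem

$$\min_{u\in\mathbb R^{n+r}}\Big\{G_\lambda(u)\equiv\sum_{j=2}^{n+r}|u_j-u_{j-1}|+\lambda\sum_{i=1}^n|f_i-(Ku)_i|\Big\},\qquad (Ku)_i=\sum_{t=0}^rk_tu_{i+t}. \tag{1}$$

Here $f\in\mathbb R^n$ is the data and the boundary is free. The kernel $k$ is fixed and has positive entries with sum 1. The *moving average of width $L$*, which models uniform motion blur, has $r=L-1$ and $k_t=1/L$. We write $\mathcal M_\lambda$ for the set of minimizers.

When $K$ is the identity, the hyperplane traversal algorithm of Moon and Asaki [15] lists a minimizer for every $\lambda$ in one sweep. From this list one can read the scales present in the data or choose a suitable $\lambda$. In their Section 5.1 they leave open the extension to a convolution in the fidelity term. We prove three results about this question.

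- For moving averages of width $L\ge20$, the list can be exponentially long even if the data have boundedly many gray levels, carry noise of fixed amplitude, and only approximations of the minimizers are wanted (Theorem 4.1).
- For the same blurs, the list cannot be bypassed when choosing $\lambda$. Finding the best $\lambda$ for a known ground truth is NP-hard, although (1) is convex and $\lambda$ is a single number (Theorem 5.1).
- Among positive rational kernels, exactly two have polynomially long lists for all real data (Theorem 6.1).

The first two results come from the dual of (1). For a moving average it behaves like a small register machine, whose program is $f$ and whose input is $\lambda$. The machine can be made to damp its own errors, so bounded data suffice to control it.

The $L^1TV$ model was studied by Alliney [1] and by Chan and Esedoḡlu [2], and deblurring by linear programming is treated in [4]. Without blur, fast exact algorithms for one $\lambda$ are given in [11, 19], and polynomial path bounds for piecewise linear losses in [17].

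Exponential paths are known for parametric linear programs [16], even with two variables per inequality [6], for support vector machines [7], and for the Lasso [14]. These constructions design the matrix for the purpose. Random perturbation of the matrix restores polynomial bounds for shadows of polytopes [18] and for the Lasso [13]. In (1) the matrix is prescribed, and only $f$ is chosen or perturbed.

Choosing $\lambda$ from a ground truth is the simplest case of bilevel parameter learning [12]. Bilevel linear programming with one upper-level variable is NP-hard when the linear program is part of the input [20], and simplex paths can encode NP-hard problems [3]. Like such constructions, ours visits exponentially many bit strings as one quantity varies. We do this by the standard device of iterating a tent map (see [21]). We know of no earlier hardness result of this kind for a fixed blur.

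Theorem 4.1 depends on the $L^1$ fidelity. With the fidelity $\frac\lambda2\|f-Ku\|_2^2$, the residual is the projection of $f$ onto $\mu C$, where $\mu=1/\lambda$ and $C$ is a fixed convex set containing 0. Two fits then differ by at most $2\|f\|_2|\mu-\mu'|/\mu$ in $\ell^2$. So for bounded data and $\lambda$ in a fixed compact interval, only boundedly many can be pairwise $n$ apart in $\ell^1$.

Section 2 gives the dual problem and Section 3 builds the machine. Sections 4 and 5 apply it to noisy data and to the choice of $\lambda$. Section 6 treats general kernels by a different method, and Section 7 concludes.

## 2. Properties of the discrete deblurring function

Put $\mu=1/\lambda$ and $V(\mu)=\mu\min G_\lambda$. This function is concave and piecewise linear. Its slopes are the total variations of the minimizers, which form the scale signature of [15].

**Definition 2.1.** The *path length* of $f$ is the number of linear pieces of $V$ on $(0,\infty)$.

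Each $u$ defines a line that lies above $V$ and touches it exactly where $u$ is a minimizer. Hence the path length is the least size of a list that meets every $\mathcal M_\lambda$.

**Definition 2.2.** $P_\mu$ is the set of pairs of sequences $y,\zeta$, supported in $[1,n]$ and $[2,n+r]$ respectively, such that

$$|y_i|\le1,\qquad|\zeta_j|\le\mu,\qquad\zeta_j-\zeta_{j+1}=\sum_tk_ty_{j-t}. \tag{2}$$

Since $y$ determines $\zeta$, we write $y\in P_\mu$. The equation in (2) alone gives, for every $u$,

$$\langle f,y\rangle=\sum_i(f-Ku)_i\,y_i+\sum_j(u_j-u_{j-1})\zeta_j. \tag{3}$$

**Lemma 2.1.** *We have $V(\mu)=\max_{y\in P_\mu}\langle f,y\rangle$. A signal $u$ and a point $y\in P_\mu$ are both optimal if and only if $y_i=\operatorname{sign}(f-Ku)_i$ and $\zeta_j=\mu\operatorname{sign}(u_j-u_{j-1})$ wherever these signs are nonzero.*

*Proof.* This is linear programming duality, with complementary slackness read from (3). □

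We also use Hoffman's error bound [10].

**Proposition 2.1.** *For every matrix $M$ there is a constant $C$ with the following property. If $Mv\le b$ has a solution, then every $v$ is within $\ell^1$ distance $C\|(Mv-b)_+\|_1$ of a solution.*

## 3. A register machine for moving averages

In Sections 3–5 the kernel is the moving average of width $L\ge20$. Constants $c,C>0$ depend only on $L$. Put $d=L-1$, $z=L\zeta$ and $S=L/\lambda$, so that $|z_j|\le S$.

### 3.1. Steps and instructions

For $\rho\ge0$, *round* $\rho$ consists of the indices $\rho L,\dots,\rho L+d$. Let $Y^\rho=(y_{\rho L+i})_{i=1}^d$ and $Z^\rho=(z_{\rho L+i})_{i=1}^d$, with $Y^{-1}=0$. We call the $d$ coordinates of $Y^\rho$ *registers*. Let $A$ be the $d\times d$ tridiagonal matrix with rows $(-1,2,-1)$, and let $\mathbf 1_i$ denote a coordinate vector.

Subtracting consecutive equations in (2) gives $y_j=y_{j-L}+2z_j-z_{j-1}-z_{j+1}$. Keeping one undifferenced equation per round, we obtain the equivalent system

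$$\begin{aligned}Y^\rho&=Y^{\rho-1}+AZ^\rho-z_{\rho L}\mathbf 1_1-z_{(\rho+1)L}\mathbf 1_d,\\ y_{\rho L}&=z_{\rho L+d}-z_{(\rho+1)L}-\textstyle\sum_iY^\rho_i.\end{aligned} \tag{4}$$

To *pin* a variable is to ask that it equal a specified one of its two bounds. In this section we assume that all pins hold. In Section 4 the data will enforce them.

A *step* is an even round together with the next round. We pin the separators $z_{\rho L}$ to $(-1)^\rho S$. Their contributions to $Y$ then cancel over each step.

Let $m$ be a large integer, chosen in Section 4.1. Define the *input* $\theta$, and the *state* $e\in\mathbb R^d$ at the end of a step, by

$$\theta=2m-\frac{\lambda}{2L},\qquad Y_i=1-4Sm+4Se_i=4S\Big(e_i-\frac\theta2\Big). \tag{5}$$

A step changes $e$ by $At$, where $4St$ is the sum of its two vectors $Z^\rho$. As in chip-firing games, we say that register $j$ *fires* by $t_j$: it gains $2t_j$ and each neighbor loses $t_j$.

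Pinning the two entries of register $j$ to $(S,-S)$ gives $t_j=0$, and this is the default. Pinning both to $S$, or both to $-S$, gives $t_j=\pm\frac12$. Leaving both unpinned allows any $t_j\in[-\frac12,\frac12]$.

**Definition 3.1.** We use two instructions.

- $\mathrm{Free}(j)$ leaves register $j$ unpinned for a fixed number of steps, chosen in Section 4.1.
- $\mathrm{Test}(i,h)$ fires register $i$ by $\frac12\operatorname{sign}h$ for $|h|$ steps, and then by the opposite amount for $|h|$ steps.

A test leaves the state unchanged. For $h=m$, $m-1$ and $-m$, the value of $Y_i$ at its turning point is, respectively,

$$1+4Se_i,\qquad1+4S(e_i-1),\qquad-1+4S(e_i-\theta). \tag{6}$$

Thus $\mathrm{Test}(i,m)$ imposes $e_i\le0$. A *pinned test* also pins the turning value to $\operatorname{sign}h$, and so imposes $e_i=0$, $e_i=1$ or $e_i=\theta$.

Following $\mathrm{Free}(j)$ by a pinned $\mathrm{Test}(i,m)$ gives three linear maps, each of which clears register $i$.

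- $\mathrm{Zero}(i)$, with $j=i$, adds $e_i/2$ to both neighbors.
- $\mathrm{Right}(i)$, with $j=i+1$, adds $2e_i$ to register $i+1$ and $-e_i$ to register $i+2$.
- $\mathrm{Left}(i)$ is the mirror image of $\mathrm{Right}(i)$.

A composition of these maps is a *word*.

The only nonlinear operation is the *gate* at $i$. It consists of $\mathrm{Zero}(i+2)$, $\mathrm{Free}(i+1)$, $\mathrm{Test}(i,m)$ and $\mathrm{Test}(i+2,m)$. Suppose that register $i$ holds $a$ and that the free firing is $t$. The tests impose $a-t\le0$ and $-t\le0$. Hence the output $g=a-t$ satisfies

$$g\le\min(a,0). \tag{7}$$

The data will reward large $g$.

### 3.2. Programs

We keep four *variables* in registers $4,8,12,16$. The other registers hold arbitrary values.

**Lemma 3.1.** *There are words that set a variable to zero, multiply a variable by $4$, $\frac14$ or $-1$, or add one variable to another. Each leaves the other variables unchanged.*

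*Proof.* The first operation is Zero. For a value $x$ in register $j$ we have the following moves and their mirror images, whatever the other registers hold.

| Move | Word | Result | Registers changed |
|---|---|---|---|
| halve | Right$(j+1)$, Zero$(j)$ | $x/2$ in $j+1$ | $j-1,\dots,j+3$ |
| double | Right$(j+1)$, Right$(j)$ | $2x$ in $j+1$ | $j,\dots,j+3$ |
| negate | Zero$(j+2)$, Right$(j)$ | $-x$ in $j+2$ | $j,\dots,j+3$ |
| copy | Left$(j-1)$, Right$(j+1)$, Zero$(j)$ | $x/2$ in $j\pm1$ | $j-3,\dots,j+3$ |

Halving out and back gives $x/4$, and doubling out and back gives $4x$. Negating, and then returning by one halving and one doubling, gives $-x$.

Now let $x$ be in $j$ and $x'$ in $j+4$. Halve $x'$ into $j+5$, copy $x$, and negate the copy in $j+1$ into $j+3$. Then $\mathrm{Right}(j+3)$ leaves $(x+x')/2$ in $j+5$. Double this into $j+4$, and double the copy in $j-1$ into $j$. The mirror image adds in the other direction.

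These additions and sign changes can swap neighboring variables, so they give all additions. Only registers $1,\dots,19$ are used. □

**Lemma 3.2.** *There is a word $D$ that multiplies every variable by $\frac14$ and has spectral radius less than 1 on $\mathbb R^d$.*

*Proof.* For each $i=1,\dots,d$ in turn, do the following. By negating moves, shift the variables in registers $\le i$ two places left and the others two places right. Apply $\mathrm{Zero}(i)$, which now touches no variable. Then shift the variables back. The resulting word $D_1$ fixes the variables.

Let $U$ be the subspace on which the variables vanish. On $U$, every Left and Right in $D_1$ acts on an empty register and does nothing. The map $\mathrm{Zero}(i)$ is $e\mapsto e-\frac12e_iA\mathbf 1_i$. This is the orthogonal projection onto $\{e_i=0\}$ for the inner product given by $A^{-1}$.

A product of orthogonal projections preserves the norm of a vector only if each factor fixes that vector. Since every $i$ occurs, $D_1$ is a strict contraction of $U$.

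Let $D_0$ be a word that multiplies every variable by $\frac14$. For large $q$, the word $D=D_1^qD_0$ strictly contracts $U$ and acts as $\frac14$ on $\mathbb R^d/U$. □

A *program* is a sequence of *stages* acting on variables named $x,b,s,v$.

Stage 0 begins with one default step, except that $z_0=z_1=0$ by definition. Using Free and pinned tests, it sets $x=\theta$, $b=1$ and $s=v=0$. It then puts $x-b$ in $v$ and applies Test with $h=m$ to it, and does the same with $-x-b$.

Each stage $\ell\ge1$ consists of at most one operation, taken from Lemma 3.1 or a gate at a variable, followed by a fixed power of $D$. Its final state $e^\ell$ is linear in $e^{\ell-1}$ and the gate output $g_\ell$. We put $g_\ell=0$ if there is no gate. There are finitely many operations, so we can choose the power of $D$ to ensure

$$\|e^\ell\|_\infty\le\tfrac1{10}\big(\|e^{\ell-1}\|_\infty+|g_\ell|\big). \tag{8}$$

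The last stage is followed by an unpinned *tail* of bounded length.

**Definition 3.2.** A point of $P_\mu$ is *exact* if all pins hold and every gate has equality in (7).

All exact points have the same states $\bar e^\ell$ and outputs $\bar g_\ell$. The operations are positively homogeneous, so $D$ only multiplies the intended values of the variables by a common positive factor. We omit this factor when describing programs.

## 4. Separated minimizers for noisy data

**Theorem 4.1.** *Fix a moving average of width $L\ge20$. There are constants $Q$ and $c>0$ and a compact interval of positive parameters with the following property. For every large $n$ there are $f\in\{0,\dots,Q\}^n$ and a set $\Lambda$ of at least $2^{cn}$ parameters in that interval such that, for every $f'$ with $\|f'-f\|_\infty\le1$,*

$$\|u-u'\|_1\ge\|Ku-Ku'\|_1\ge n$$

*whenever $u$ and $u'$ are minimizers for the data $f'$ at two different parameters of $\Lambda$. In particular, every such $f'$ has path length at least $2^{cn}$.*

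We deduce this from four lemmas, which hold for every program.

Let $u^\circ$ start at 0, jump by $\pm L$ where $z_j$ is pinned to $\pm S$, and have no other jumps. Let $\omega_i=\pm1$ where $y_i$ is pinned to $\pm1$, and $\omega_i=0$ elsewhere. Put $\pi=Ku^\circ+\omega$, an integer vector. The jumps cancel over each instruction, so $u^\circ$ and $\pi$ are bounded. By (3),

$$\langle\pi,y\rangle=\text{const}-\Sigma,$$

where $\Sigma\ge0$ is the total slack of the pins at $y$.

For a gate at $i$ in stage $\ell$, let $I_\ell$ be the set of indices of register $i$ during $\mathrm{Test}(i,m)$. Let $p_\ell\in I_\ell$ be the turning point. For any $y\in P_\mu$, define $e^\ell$ by (5) and $g_\ell$ by $y_{p_\ell}=1+4Sg_\ell$. With a large constant integer $B$, put

$$f^0=B\pi+\sum_{\text{gates}}\mathbf 1_{p_\ell},\qquad\delta_\ell=\|e^\ell-\bar e^\ell\|_\infty,\qquad E(y)=\Sigma+\sum_\ell\big(\delta_\ell+|g_\ell-\bar g_\ell|\big).$$

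**Lemma 4.1.** *If $|\theta|\le1$, an exact point exists. If $|\theta|>1$, no point of $P_\mu$ satisfies all pins.*

In the next three lemmas $|\theta|\le1$, $R$ is a sufficiently large constant integer, and $\|f'-Rf^0\|_\infty\le1$.

**Lemma 4.2.** *If $\bar y$ is exact and $y\in P_\mu$, then $\langle f^0,\bar y-y\rangle\ge cE(y)$.*

**Lemma 4.3.** *Every dual optimum for $f'$ is exact.*

**Lemma 4.4.** *Let $u$ be a minimizer for $f'$. The sum $\sum_{i\in I_\ell}|f'_i-(Ku)_i|$ is zero if the exact input of the gate in stage $\ell$ is negative, and is at least $R/2$ if that input is positive.*

### 4.1. Proof of Lemma 4.1

If all pins hold, the last two tests of stage 0 impose $|\theta|\le1$.

Conversely, let $|\theta|\le1$ and perform the instructions formally, with equality at the gates. The states of stage 0 are bounded, and (8) gives $\|\bar e^\ell\|_\infty\le\|\bar e^{\ell-1}\|_\infty/5$. Hence all states between instructions and all free firings are bounded by some $C_0$. This bound depends neither on $m$ nor on the duration of Free. Let Free last $\lceil2C_0\rceil+2$ steps, and spread its firing evenly. Then $|z_j|\le S$.

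By (4) and (5), all $y_i$ outside tests are $O(S)$, uniformly in $m$. During a test the tested register moves monotonically to its turning value and back, because $\pm2S-z_{j-1}-z_{j+1}$ has a fixed sign. The turning value lies in $[-1,1]$ by (6).

The other registers, and the sum of all registers, move by at most $2Sm+O(S)=\frac12+O(S)$ during a test. Since $S=1/(4m-2\theta)$, a large constant $m$ gives $|y_i|\le1$ everywhere.

Let $Y$ be the last register vector. In the tail, set the unpinned separators to zero and take $Z^\rho=-A^{-1}(Y-S\mathbf 1_1)/q$ for $q$ rounds, followed by zeros. For a large constant $q$ this respects the bounds and brings $y$ to zero. □

### 4.2. Proof of Lemma 4.2

Let $\sigma_\ell$ be the slack of the pins of stage $\ell$, including its two end separators. A stage has boundedly many rounds and (4) is linear. So each relation derived in Section 3 holds up to an error $C\sigma_\ell$. In particular $\delta_0\le C\sigma_0$, and (7) and (8) give

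$$g_\ell\le\bar g_\ell+\delta_{\ell-1}+C\sigma_\ell,\qquad\delta_\ell\le\tfrac1{10}\big(\delta_{\ell-1}+|g_\ell-\bar g_\ell|\big)+C\sigma_\ell. \tag{9}$$

Put $\Delta=\sum\delta_\ell$, $M_+=\sum(g_\ell-\bar g_\ell)_+$ and $M_-=\sum(\bar g_\ell-g_\ell)_+$. Summing (9) gives

$$M_+\le\Delta+C\Sigma,\qquad\Delta\le\tfrac1{10}(\Delta+M_++M_-)+C\Sigma.$$

Thus both $\Delta$ and $M_+$ are at most $M_-/8+C\Sigma$, and $E(y)\le2M_-+C\Sigma$. Finally,

$$\langle f^0,\bar y-y\rangle=4S(M_--M_+)+B\Sigma\ge3SM_-+(B-C)\Sigma.$$

Take $B\ge C+1$. □

### 4.3. Proof of Lemma 4.3

For each stage, and for the tail, consider the following linear system. It consists of (4), the bounds, the support conditions and the pins, together with equations that fix the incoming registers, the outgoing registers and the gate output at their exact values. Each system is solvable by Lemma 4.1, and only finitely many matrices occur.

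A point $y\in P_\mu$ violates these systems by at most $CE(y)$ in total. Apply Proposition 2.1 to each. Consecutive systems share only variables that both fix, so the solutions join to form an exact point $\bar y$ with $\|\bar y-y\|_1\le CE(y)$. By Lemma 4.2,

$$\langle f',\bar y-y\rangle\ge(Rc-C)E(y).$$

For large $R$, an optimal $y$ therefore has $E(y)=0$. □

### 4.4. Proof of Lemma 4.4

Let $y$ be a dual optimum, which is exact, and let $a$ be the input of the gate. If $a<0$, then $|y_i|<1$ on $I_\ell$, so the residual vanishes there by Lemma 2.1.

Suppose $a>0$. Give this gate a small output $\varepsilon\in(0,a)$ in place of 0, and keep equality at the later gates. By (8), the states change by $O(\varepsilon)$ in total. The later outputs change by at most $\frac\varepsilon{10}(1+\frac15+\cdots)=\varepsilon/8$ in total.

The construction of Section 4.1 realizes this run with all pins and all bounds, except that $y_i\le1$ is relaxed to $y_i\le1+4S\varepsilon$ on $I_\ell$. Applying Proposition 2.1 as in Section 4.3, we may choose the realization $y'$ with $\|y'-y\|_1\le C\varepsilon$. For large $R$,

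$$\langle f',y'\rangle-V(\mu)\ge4SR\cdot\tfrac78\varepsilon-C\varepsilon\ge2SR\varepsilon.$$

By (3), the left side is at most $4S\varepsilon\sum_{i\in I_\ell}|f'_i-(Ku)_i|$. □

### 4.5. Proof of Theorem 4.1

Use the program that repeats $x\leftarrow3b-4|x|$ a total of $N$ times. Since $|x|=x-2\min(x,0)$, each repetition needs boundedly many stages and one gate, applied to a copy of $x$. Take the largest $N$ that leaves room for the tail. Then $N\ge cn$, with $c$ independent of $R$.

The map $x\mapsto3-4|x|$ sends both $[-1,-\frac12]$ and $[\frac12,1]$ onto $[-1,1]$. Hence every sequence of $N$ signs occurs at the gates for some $\theta\in[-1,1]$.

A Hamming ball of radius $N/4$ contains at most a fraction $e^{-N/8}$ of these sequences. So we can greedily choose at least $e^{N/8}$ of them that differ pairwise in at least $N/4$ places. Let $\Lambda$ contain one parameter for each.

By Lemma 4.4, $\|Ku-Ku'\|_1\ge NR/8$, which is at least $n$ for large $R$. The operator $K$ does not increase the $\ell^1$ norm. Finally, $Rf^0$ is a bounded integer vector, and adding a constant to it only shifts the minimizers. □

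## 5. Choosing $\lambda$

Given data $f$ and a ground truth $u^\dagger$, the best attainable error in $\ell^q$ is

$$\operatorname{err}_q(f,u^\dagger)=\inf_{\lambda>0}\ \min_{u\in\mathcal M_\lambda}\|u-u^\dagger\|_q.$$

For fixed $\lambda$ the inner problem is convex, and for $q=\infty$ it is a linear program.

**Theorem 5.1.** *Fix a moving average of width $L\ge20$, an exponent $q\in[1,\infty]$ and a positive integer $\alpha$. It is NP-hard to approximate $\operatorname{err}_q$ within a factor $n^\alpha$, or to find a rational $\lambda$ that comes within this factor. This holds for integer vectors $f,u^\dagger$ whose entries are bounded by a polynomial in $n$.*

*Proof.* We reduce from PARTITION [5]: given positive integers $a_1,\dots,a_N$, decide whether $\sum\pm a_i=0$ for some choice of signs.

*The program.* For $i=1,\dots,N$ perform

$$v\leftarrow\max(-b,\min(2x,b)),\qquad s\leftarrow s+a_iv,\qquad x\leftarrow3b-4|x|.$$

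The first assignment uses two gates. The second uses the base-4 digits of $a_i$, after which $v$ is free for other use. Then compute

$$o=-|s|+\min(b-|x|,0)\le0.$$

The number of stages is linear in the size of the instance.

If $o=0$, the final $x$ has $|x|\le1$. By backward induction, every earlier $x$ has $\frac12\le|x|\le1$. Each clipped value was therefore $\pm1$, and $s=0$ gives a partition. Conversely, every sign sequence is produced by some $\theta$ whose iterates stay in $[-1,1]$. So a partition exists if and only if $o=0$ for some $|\theta|\le1$.

Append $J$ stages with no operation, and then a gate applied to $o$, with turning point $p$. An exact point has $\bar y_p=1$ if and only if $o=0$.

*The data.* For a large constant integer $B'$ and an integer $W\ge2\|f^0\|_\infty$, put

$$f^1=B'\pi+\mathbf 1_p,\qquad f=f^0+Wf^1,\qquad u^\dagger=WB'u^\circ.$$

Let $|\theta|\le1$, let $\bar y$ be exact, and let $y\in P_\mu$. Applying (9) to the last $J+1$ stages gives

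$$\langle f^1,y-\bar y\rangle\le4S\big(10^{-J}E(y)+C\Sigma\big)-B'\Sigma\le10^{-J}E(y).$$

Choose $J=O(\log W)$ so that $10^{-J}W$ is less than the constant of Lemma 4.2. Then $\bar y$ is optimal for $f$ as well as for $f^0$.

*Case 1: a partition exists.* Take $\theta$ with $o=0$, and let $u^0$ be a minimizer for $f^0$. Comparison with the zero signal bounds its variation and its residual by $Cn$, so $\|u^0\|_\infty\le Cn$.

The jumps of $u^\dagger$ and the residual $Wf^1-Ku^\dagger=W(B'\omega+\mathbf 1_p)$ satisfy the sign conditions of Lemma 2.1 with $\bar y$. So do the jumps and residual of $u^0$. Hence $u^0+u^\dagger$ is a minimizer for $f$, and $\operatorname{err}_q\le Cn^2$.

*Case 2: no partition exists.* For every $\lambda>0$, some dual optimum violates a pin or has $y_p<1$. Indeed, for $|\theta|\le1$ we take an exact point, and for $|\theta|>1$ we use Lemma 4.1. Let $u\in\mathcal M_\lambda$.

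If a pin $z_j=\pm S$ fails, then $\pm(u_j-u_{j-1})\le0$, whereas $\pm(u^\dagger_j-u^\dagger_{j-1})\ge W$. If a condition $y_i=\pm1$ fails, then $\pm(f-Ku)_i\le0$, whereas $\pm(f-Ku^\dagger)_i\ge W/2$. Either way, $\|u-u^\dagger\|_\infty\ge W/2$.

Take $W$ to be the size of the instance raised to the power $\alpha+3$. Then $n$ is linear in that size, and for large instances the two cases differ by more than a factor $n^\alpha$. Given a rational $\lambda$ within this factor, one linear program decides which case holds. □

## 6. Path length for general kernels

The machine relies on a wide moving average. If the range of the data is unrestricted, exponential paths need much less.

**Theorem 6.1.** *Let $k$ have positive rational entries. If $k=(1)$ or $k=(\frac12,\frac12)$, every path has length $O(n^2)$, and for rational data it can be listed in polynomial time. For every other $k$, the largest path length over $f\in\mathbb R^n$ is $2^{\Theta(n)}$.*

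Put $w_i=\sum_{j\le i}y_j$. Reversing a signal reverses the kernel and preserves path length, so we may orient $k$ as we please. Up to this reversal, $P_\mu$ is given by

$$w_i=0\ \ (i\le0\text{ or }i\ge n),\qquad|w_i-w_{i-1}|\le1,\qquad\Big|\sum_tk_tw_{j+t}\Big|\le\mu.$$

We call the two kinds of bounded quantities *slopes* and *windows*. Every breakpoint of $V$ is the $\mu$-coordinate of a vertex of $\{(w,\mu):w\in P_\mu\}$. This gives the upper bound $2^{O(n)}$.

For the two exceptional kernels, each constraint has the form $\pm w_i\le\mu$, or $\pm w_i\pm w_{i+1}\le1$ or $2\mu$. At a vertex, each $w_i$ is joined by a chain of tight constraints to a boundary value, or to a value fixed by at most two constraints. This expresses $2w_i$ as an affine function of $\mu$ with integer coefficients of size $O(n)$.

One further tight constraint determines $\mu$ as a ratio of two such integers. So there are $O(n^2)$ candidate breakpoints, and one linear program per interval lists the path. It remains to prove the lower bound.

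### 6.1. Blocks

A *prefix* is a sequence $(w_i)_{i\le\ell}$ that satisfies the constraints involving only those indices. A *block* consists of some further positions and an ordered list of linear functionals. It continues a prefix by maximizing the list lexicographically. We use a block only where this continuation is unique. To pin a constraint now means to put minus its slack at the front of the list.

Our blocks transform a real *state*, read from the end of the prefix. Fix an interval of parameters.

- Write $I\to I'$ if some block acts on a compact subinterval of $I$, continuously in the state and the parameter, and always sends its two endpoints to fixed opposite sides of $I'$. The endpoints of $I'$ are allowed.
- Write $I\Rightarrow I'$ if one block does this on two subintervals, with some constraint always tight on the first and never on the second.

We say that the state *sweeps* $I$ if, on a subinterval of parameters, it is continuous and its range contains $I$.

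**Lemma 6.1.** *Suppose that an initial sequence of blocks sweeps $I$, and that a cycle of arrows from $I$ to $I$ contains a double arrow. Suppose also that the resulting prefixes can be completed to points of $P_\mu$ of proportional length. Then some path has length $2^{\Omega(n)}$.*

*Proof.* By the intermediate value theorem, an arrow turns a sweep of its first interval into a sweep of its second. Repeating the cycle $N$ times therefore gives $2^N$ parameters with different sets of tight constraints.

Concatenate the lists and append the coordinates of $w$. Our prefixes begin the lexicographic maximizers of this list over $P_\mu$. The edges of the polytopes $P_\mu$ have finitely many directions in all. So for small $\varepsilon$, combining the functionals with weights $1,\varepsilon,\varepsilon^2,\dots$ gives a single functional with the same unique maximizer for every $\mu$. It has the form $\langle f,y\rangle$.

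On a linear piece of $V$, convex combinations of optima are optimal. Thus the unique optimum is affine in $\mu$ there, and its tight set is constant in the interior of the piece. Hence there are at least $2^{N-1}$ pieces. □

### 6.2. A fold

Orient $k$ so that $k_r\le\frac12$. Let $j_0$ be the smallest median of $k$, and put

$$a=\sum_{t<j_0}k_t,\quad b=\sum_{t>j_0}k_t,\quad\alpha=\frac a{1-a}<1,\quad\beta=\frac{1-b}b\ge1.$$

For a large fixed integer $\nu$ and bounded $\phi$, let $\mu=\nu-\phi-\sum_tk_t|t-j_0|$. The state is $x=\pm w_\ell+\phi$, and initially $x=\phi$.

Changing the choice of sign applies $\mathcal R(x)=2\phi-x$, and pinned slopes add any integer to $x$. By symmetry it suffices to describe blocks for the plus sign. States will stay bounded. Hence lower window bounds and windows meeting two blocks are slack, and prefixes can be completed.

Consider $\nu-1$ slopes pinned to $1$, then one maximized slope, then $\nu-1$ slopes pinned to $-1$. Number the ends of the middle slope 0 and 1, and let $x'$ be the new state.

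The increments of the windows are averages of slopes. Since $j_0$ is a median, the largest window has entry $j_0$ of the kernel at position 0 or 1. These two windows are tight at $(x,x')=(1,0)$ and $(0,1)$ respectively. Their constraints therefore read

$$(1-b)(x-1)+bx'\le0,\qquad ax+(1-a)(x'-1)\le0.$$

So on $[-1,1]$ the block acts by

$$T(x)=\min\{1+x,\ 1-\alpha x,\ \beta(1-x)\}.$$

The middle slope equals 1 exactly when $x\le0$. Let $H$ be the restriction of $T$ to $[0,1]$, and put $x^*=\beta/(1+\beta)$.

### 6.3. Kernels with $k_0,k_r\le\frac12$

Here $H$ is a decreasing homeomorphism of $[0,1]$. We exclude $(\frac12,\frac12)$ and postpone $(\frac13,\frac13,\frac13)$.

**Lemma 6.2.** *Some block acts on a short interval $I$, independently of $\phi$, as a dilation with ratio greater than 1 about an endpoint $x_0$ of $I$.*

*Proof.* Let $a'$ be the largest sum $k_0+\dots+k_j$ not exceeding $\frac12$. Then $H(s)=1-a's/(1-a')$ for small $s\ge0$.

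*Case 1: $k_r<a'$ in one of the two orientations.* From a small state $s\le0$, go up by $\nu$ slopes and down by $\nu$ slopes. Pin the window that has entry $j_0$ at the peak, and pin all slopes except the one entering the last position of that window.

That slope is $-1-s/k_r$, and the new state is $-s(1-k_r)/k_r$. The only other window that can be tight at $s=0$ has entry $j_0+1$ at the peak. It ends before the altered slope and remains feasible. Applying $H$ and subtracting 1 gives a dilation about 0 with ratio

$$\frac{a'}{1-a'}\cdot\frac{1-k_r}{k_r}>1.$$

*Case 2: otherwise.* Then $k_0=k_r$, and both $k_0+k_1$ and $k_{r-1}+k_r$ exceed $\frac12$. Hence $k=(\eta,1-2\eta,\eta)$ with $\beta=(1-\eta)/\eta>1$. At $x=x^*$, both windows of Section 6.2 are tight.

Pin these windows and unpin the first descending slope. If the value at position 0 rises by a small $s\ge0$, the next two values change by $-\beta s$ and $\gamma s$, where $\gamma=\beta^2-\beta-1>-1$. The released slope rises by $(\beta^2-1)s$, so the result is feasible.

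This block sends $x^*+s$ to $x^*+\gamma s$. We have $\gamma\ne0$ by rationality, and $\gamma\ne1$ because $\eta\ne\frac13$. Since $k$ is symmetric, the reversed block gives the inverse map. Use the block if $\gamma>1$, its inverse if $0<\gamma<1$, and its inverse followed by $H$ if $\gamma<0$. □

Extend $H$ by $H(x+1)=H(x)-1$, and let $\Gamma_\phi=\mathcal R\circ H$. This is the lift of an orientation-preserving piecewise linear circle homeomorphism. Modulo 1, blocks realize it on any interval with no integer in its interior.

Its rotation number is continuous and nondecreasing in $\phi$, and grows by 1 when $\phi$ grows by $\frac12$. For each irrational value take the largest $\phi$ attaining it. Among these uncountably many parameters choose $\phi_0$ with $\Gamma^j_{\phi_0}(0)\not\equiv x_0\pmod1$ for all $j\ge1$. This excludes only countably many.

By Denjoy's theorem for piecewise linear maps [9, Chapter VI], such a homeomorphism with irrational rotation number is conjugate to a rotation. So all backward orbits of $\Gamma_{\phi_0}$ are dense. The iterated preimages of 0 and of $x_0$ avoid the integers.

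A preimage of 0 inside $I$ gives $I\to U$ for a neighborhood $U$ of 0. The fold $T$ gives $U\Rightarrow U'$ for an interval $U'$ just below 1. A preimage of $x_0$ inside $U'$ gives $U'\to U''$ for a neighborhood $U''$ of $x_0$. Lemma 6.2 gives $U''\to I$. This cycle persists on some interval $[\phi_0,\phi_1]$.

The functions $s_j(\phi)=\Gamma_\phi^j(\phi)$ are strictly increasing. The rotation numbers at $\phi_0$ and $\phi_1$ differ, so $s_j(\phi_1)-s_j(\phi_0)\to\infty$. Thus $s_j\equiv x_0$ at an interior parameter, for some $j$. On a short interval to either side of it, no earlier $s_i$ crosses an integer. On the appropriate side, the state therefore sweeps a subinterval of $I$ ending at $x_0$. After dilating, it sweeps $I$, and Lemma 6.1 applies.

### 6.4. Kernels with $k_0>\frac12$

Now $H(x)=\min\{1,\beta(1-x)\}$ with $\beta>1$. Every point other than the fixed point $x^*$ eventually enters the cycle $\{0,1\}$. So an iterate of $H$ maps any given neighborhood of $x^*$ onto $[0,1]$.

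Write $2\phi=\kappa=x^*+\tau$, where $0\le\tau\le\tau_1<x^*/(1+\beta)$. For $\tau>0$, the map $\mathcal R$ sends $[0,1]$ to $[\kappa-1,\kappa]$, on which both branches of $T$ cover $(\kappa,1)$. Then $\mathcal R\circ H$ sends $(\kappa,1)$ onto $((1+\beta)\tau,\kappa)$, a neighborhood of $x^*$. Shrinking the intermediate intervals slightly gives a cycle for all parameters near any given $\tau\in(0,\tau_1)$.

Since $\phi<\frac12<x^*$, a fixed iterate of $H$ sends the initial state to 0. Apply $\mathcal R$, then an odd iterate $H^j$ with $H^j(x^*+\tau_1)=0$, then $\mathcal R$ again. The state $\kappa-H^j(\kappa)$ increases strictly from 0 to $x^*+\tau_1$. It crosses $x^*$ at an interior parameter, near which further iterates of $H$ sweep $[0,1]$. Lemma 6.1 applies.

### 6.5. The kernel $(\frac13,\frac13,\frac13)$

Here we use small $\mu$. Write $w_i=\frac23+3\mu\xi_i$ for $i\equiv1\pmod 3$, and $w_i=-\frac13+3\mu\xi_i$ otherwise. If $\mu\le\frac1{18}$ and consecutive $\xi_i$ differ by at most 6, the constraints reduce to

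$$|\xi_{i-2}+\xi_{i-1}+\xi_i|\le1,\qquad\xi_i\le\xi_{i\pm1}\quad(i\equiv1).$$

A prefix has state $x$ if it ends with $\xi$-values $x,x$ at an index $\equiv1$. Put $X=-1-2x$ and $h=\max(x,X)$.

| Block | Range of $x$ | New entries of $\xi$ |
|---|---|---|
| start | $[0,\frac13]$ | $X-2,\ x,\ x+2,\ X,\ x,\ x,\ x$ |
| $F$ | $[-1,\frac13]$ | $h,\ 1-x-h,\ x-2,\ h+2,\ -1-x-h,\ -1-x-h$ |
| $F_1$ | $[-\frac32,-1]$ | $X,\ x+2,\ x,\ X-2,\ x+4,\ x,\ x,\ X,\ x,\ x+2,\ X-2,\ X-2$ |
| $F_2$ | $[-\frac23,-\frac12]$ | $X,\ x+2,\ x,\ x,\ X,\ X$ |

In the first row $\mu=1/(9x+18)$, so that $\xi_{-1}=\xi_0=x+2$. Substitution shows that every row is feasible. The first entry of $F$ is minimized. Every other entry is fixed by a pin: either it completes a triple with sum $\pm1$, or it equals its predecessor across a slope constraint.

The start sweeps $[0,\frac13]$, and $F(x)=\min(x,-1-2x)$. We obtain the cycle

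$$[0,\tfrac13]\xrightarrow{F}[-\tfrac32,-1]\xrightarrow{F_1}[-1,0]\overset F\Longrightarrow[-\tfrac23,-\tfrac12]\xrightarrow{F_2}[0,\tfrac13].$$

The double arrow uses $[-\frac14,-\frac16]$, where $h=x$, and $[-\frac23,-\frac12]$, where $h>x$. A prefix with state in $[0,\frac13]$ is completed by reflecting it about its last position. Lemma 6.1 applies, and Theorem 6.1 is proved. □

## 7. Summary

For moving averages of width at least 20, the dual of one-dimensional $L^1TV$ deblurring can run piecewise linear programs on the input $\lambda$. As a result, bounded noisy data can have exponentially many widely separated minimizers, and choosing the best $\lambda$ is NP-hard. Among positive rational kernels, an exact algorithm for all $\lambda$, like that of [15], can run in polynomial time on all data only when there is no blur or the blur averages two samples.

These are worst-case results, and we have not estimated the constants. The noise in Theorem 4.1 perturbs the data and leaves the kernel fixed. The separation concerns minimizers, so it does not exclude short lists of signals with nearly optimal energy, as studied in [8]. We do not know whether Theorems 4.1 and 5.1 hold for narrower moving averages or for Gaussian kernels.
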